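# Anchored Three Operator Splitting with Unrestricted Variable Metrics

Claude

*Autonomous unpublished manuscript*

## Abstract

We study variable-metric splitting for a sum $f+g+h$ of convex functions in which $f$ is smooth. Suh and Isaac proved that their method reaches a best-iterate saddle-point residual of $\tilde O(k^{-1/2})$ when consecutive metrics differ by a factor $1+O(1/(k\log k))$. We give an anchored form of their method that solves the same proximal subproblems and places no restriction on how the metric changes. For every sequence of accepted metrics $M_j$, the residual of the last iterate is at most $3R/\sum_{j<k}\chi_j^{-1}$. Here $R$ is the initial distance to the saddle points and $\chi_j=\max\{\|M_j\|,\|M_j^{-1}\|\}$. This is $\tilde O(1/k)$ under the conditions of Suh and Isaac, and $O(1/k)$ for arbitrary metrics in a bounded range. For every sequence $(\chi_j)$, we prove a lower bound that matches within a factor of six. In both regimes the iterates converge. For metrics in a bounded range, a restarted version converges R-linearly under a local error bound, without strong convexity.

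## 1 Introduction

Our subject is the problem

$$\operatorname*{minimize}_{x\in\mathbb R^n}\ f(x)+g(x)+h(x),\tag{1}$$

where all three functions are closed, proper and convex, and $\nabla f$ is Lipschitz with an unknown constant $L$. The functions $g$ and $h$ are accessed through proximal operators.

Davis and Yin (2017) introduced three operator splitting for (1), and Pedregosa and Gidel (2018) added a line search. The variable-metric method VMTOS of Suh and Isaac (2026) replaces the step size by a symmetric positive definite (s.p.d.) matrix $M_k$. Their main result, Theorem 3.6, bounds the saddle-point residual $r$ of the primal-dual iterates by

$$\min_{1\le j\le k}r(x_j,u_j)\le\frac{\sqrt{C_p}\;\Delta_{0,k-1}\;d_{M_0}(w_0)}{\sqrt k},\qquad \Delta_{0,k}:=\prod_{j=1}^{k}\Delta(M_{j-1},M_j).\tag{2}$$

Here $\Delta(M,N)$ is the least $t\ge1$ with $t^{-1}M\preceq N\preceq tM$, and $d_{M_0}(w_0)$ is a weighted distance from the starting pair to the saddle points. The constant satisfies $C_p\ge\chi(M_0)$, where $\chi(M):=\max\{\|M\|,\|M^{-1}\|\}$. To control the product in (2), they require each proposed metric $\widehat M_k$ to satisfy

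$$\Delta(M_{k-1},\widehat M_k)\le1+\frac{\rho}{k(1+\log k)}.\tag{3}$$

This gives the rate $O((\log k)^{2\rho}/\sqrt k)$.

For VMTOS itself, the exponent $1/2$ in (2) cannot be improved, and without a restriction on metric changes the method can diverge (Section 5). We therefore modify the iteration. Algorithm 1 takes a VMTOS step from a point pulled toward $w_0$, and shifts both subproblems by a fraction of the previous residual vector.

> **Algorithm 1: Anchored variable metric three operator splitting**
>
> **Input:** $w_0=(x_0,u_0)\in\mathbb R^{2n}$ and $\tau>1$. Set $v_0=0$ and $Q_0=0$.
>
> **For** $k=0,1,2,\dots$
>
> 1. *(Metric selection.)* Propose any s.p.d. matrix $\widehat M_k$ and set $M_k\leftarrow\widehat M_k$.
> 2. *(Weights.)* With $H_k=\operatorname{diag}(M_k,M_k^{-1})$, choose $\theta_k\in[0,1)$ and an s.p.d. matrix $Q_{k+1}$ such that
> $$\theta_kQ_{k+1}\preceq Q_k,\qquad 3(1-\theta_k)Q_{k+1}\preceq H_k^{-1}.\tag{W}$$
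> 3. *(Anchoring.)* Set $(p_k,q_k)=\theta_kv_k$ and
> $$\hat w_k=(\hat x_k,\hat u_k)=\theta_kw_k+(1-\theta_k)(w_0-2\theta_kQ_{k+1}v_k).$$
> 4. *($g$ subproblem.)* Set $x_{k+1}=\operatorname{prox}_{M_k,g}\big(\hat x_k-M_k^{-1}(\hat u_k+\nabla f(\hat x_k)-p_k)\big)$ and $y_k=\nabla f(x_{k+1})-\nabla f(\hat x_k)$.
> 5. *(Backtracking.)* If $\|y_k\|_{M_k^{-1}}>\frac12\|x_{k+1}-\hat x_k\|_{M_k}$, set $M_k\leftarrow\tau M_k$ and return to line 2.
> 6. *($h$ subproblem.)* Set $z_{k+1}=\operatorname{prox}_{M_k,h}(x_{k+1}+q_k+M_k^{-1}\hat u_k)$.
> 7. *(Dual update.)* Set $u_{k+1}=\hat u_k+M_k(x_{k+1}+q_k-z_{k+1})$ and $w_{k+1}=(x_{k+1},u_{k+1})$.
> 8. *(Residual vector.)* Set $v_{k+1}=\big(p_k+y_k+M_k(\hat x_k+q_k-z_{k+1}),\ z_{k+1}-x_{k+1}\big)$.

Explicit choices for line 2 are given in (R) and (D) below. An iteration without backtracking uses one proximal step for each of $g$ and $h$, two gradients, and no function values. VMTOS uses the same proximal steps, one gradient and function values, plus a second gradient when it monitors its residual.

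### 1.1 Our contribution

Our main result, Theorem 3.5, holds for every sequence of accepted metrics. In the Euclidean norm it reads

$$r(x_k,u_k)\le\frac{3\operatorname{dist}(w_0,S)}{\sum_{j<k}\chi(M_j)^{-1}},\tag{4}$$

where $S$ is the set of saddle points. In the norm used in (2), the same theorem gives

$$r(x_k,u_k)\le\frac{3\sqrt{\chi(M_0)}\;d_{M_0}(w_0)}{\sum_{j<k}\Delta(M_0,M_j)^{-1}}\le\frac{3\sqrt{\chi(M_0)}\;\Delta_{0,k-1}\;d_{M_0}(w_0)}{k}.\tag{5}$$

This improves (2) in three ways.

- The denominator is $k$ instead of $\sqrt k$.
- The bound holds at the last iterate.
- The product $\Delta_{0,k-1}$ is replaced by the harmonic mean of the numbers $\Delta(M_0,M_j)$. If two distinct metrics alternate, the product grows exponentially and the mean stays bounded.

Theorem 3.7 shows that (4) is optimal up to an absolute constant for every sequence of values $\chi(M_j)$. Theorems 3.8 and 3.9 give convergence of the iterates and a linear rate. Theorem 4.2 gives, for diagonal metrics, a bound that holds in all diagonal norms at once, including that of the most recent metric.

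### 1.2 Related work

Variable-metric analyses usually assume summable metric changes (Combettes and Vũ, 2014; Gonçalves et al., 2018). Condition (3) relaxes this slightly. Projective splitting and projection-corrected methods allow freely varying bounded parameters, because they measure progress in a separate fixed norm (Eckstein and Svaiter, 2008; Bùi and Combettes, 2020; Giselsson, 2021). We use the same separation. The pointwise bounds we know for such methods are of order $k^{-1/2}$ (Machado, 2018).

Anchoring is due to Halpern (1967), and Lieder (2021) and Kim (2021) proved sharp $O(1/k)$ residual bounds in a fixed metric. Tran-Dinh (2022) applied it to Davis–Yin splitting, and Li et al. (2026) treat a fixed, possibly degenerate, preconditioner. Boţ and Nguyen (2023) obtain $o(1/k)$ in a fixed metric.

Two lines of work are closest to ours. The first is the fast extragradient method of Lee and Kim (2021), which allows scalar backtracking, and its composite form (Cai et al., 2024). Our line 3 is modeled on their predictor and residual correction. The second is the anchored proximal point method of Jiang and Yoon (2026, Proposition 3.1), which allows arbitrary *scalar* step sizes. Our potential function is a matrix-weighted form of the one used by Diakonikolas (2020) and by Lee and Kim.

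The new point is that the shift confines the matrix $M_k$ to a single dissipative term, where only a one-sided bound on it is needed. We are not aware of an earlier $O(1/k)$ residual bound for freely varying matrix metrics.

## 2 Background, notation, and assumptions

**Notation.** We write $\|x\|_M^2=\langle Mx,x\rangle$ and $\operatorname{prox}_{M,\varphi}(y)=\arg\min_x\{\varphi(x)+\frac12\|x-y\|_M^2\}$. For a closed, proper, convex $\varphi$,

$$x=\operatorname{prox}_{M,\varphi}(y)\iff M(y-x)\in\partial\varphi(x),\qquad u\in\partial\varphi(x)\iff x\in\partial\varphi^*(u).\tag{6}$$

Let $H(M)=\operatorname{diag}(M,M^{-1})$. The function $\Delta$ is symmetric and submultiplicative. It satisfies $\Delta(H(M),H(N))=\Delta(M,N)$ and $\Delta(I,M)=\chi(M)$.

**Duality and the residual.** The Lagrangian of (1) is $f(x)+g(x)+\langle u,x\rangle-h^*(u)$. Its set $S$ of saddle points is the set of zeros of

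$$T(x,u):=\big(\nabla f(x)+\partial g(x)+u\big)\times\big(\partial h^*(u)-x\big).$$

The operator $T$ is a subdifferential plus a skew linear map, so it is maximal monotone. In particular its graph is closed, and $S$ is closed and convex (Bauschke and Combettes, 2017). For an s.p.d. matrix $N$, define

$$r_N(w):=\inf_{v\in T(w)}\|v\|_{H(N)^{-1}},\qquad d_N(w):=\min_{w^\star\in S}\|w-w^\star\|_{H(N)},$$

with $\inf\emptyset=+\infty$. The residual in (2) is $r:=r_I$, and $r\le\sqrt{\chi(N)}\,r_N$.

**Regularity assumptions.** We use the three standing assumptions of Suh and Isaac.

- **(A1)** $f$, $g$ and $h$ are closed, proper and convex.
- **(A2)** $f$ is differentiable on $\mathbb R^n$ and $\nabla f$ is $L$-Lipschitz.
- **(A3)** $S\neq\emptyset$.

The starting point is arbitrary.

## 3 Convergence

**A single iteration.** We first check that Algorithm 1 is well defined and that $v_k$ bounds the residual. From now on $M_k$ denotes the accepted metric.

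**Proposition 3.1.** *Let (A1) and (A2) hold. Iteration $k$ ends after a finite number $\ell_k$ of rejections, with*

$$\tau^{\ell_k}\le\max\{1,\ 2\tau L/\lambda_{\min}(\widehat M_k)\}.$$

*Moreover $v_{k+1}\in T(w_{k+1})$.*

*Proof.* See Appendix A.1. ∎

The pair $(\hat w_k,\theta_kv_k)$ acts as a prediction of $(w_{k+1},v_{k+1})$. Denote the prediction errors by

$$e_k:=w_{k+1}-\hat w_k,\qquad\delta_k:=v_{k+1}-\theta_kv_k.$$

The splitting step makes their inner product negative, whatever the metric.

**Lemma 3.2.** *Let (A1) and (A2) hold. For every $k\ge0$,*

$$\langle\delta_k,e_k\rangle+\tfrac13\|\delta_k\|_{H_k^{-1}}^2\le-\tfrac1{27}\|e_k\|_{H_k}^2.$$

*Proof.* See Appendix A.2. ∎

**Combining iterations.** The proof of (2) tracks the distance to a saddle point in the current metric, so it loses a factor at each change of metric. We track instead

$$E_k:=\langle v_k,w_k-w_0\rangle+\langle Q_kv_k,v_k\rangle,$$

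whose first term involves no metric.

**Lemma 3.3.** *Let (A1) and (A2) hold. For every $k\ge0$,*

$$E_{k+1}\le\theta_kE_k-\frac{\|e_k\|_{H_k}^2}{27(1-\theta_k)}.$$

*Proof.* See Appendix A.3. ∎

**Corollary 3.4.** *Let (A1)–(A3) hold. For every $k\ge1$, every $w^\star\in S$ and every s.p.d. $P\preceq Q_k$,*

$$\|v_k\|_P\le\|w_0-w^\star\|_{P^{-1}}.$$

*Proof.* Since $E_0=0$, Lemma 3.3 gives $E_k\le0$. Monotonicity of $T$ gives $\langle v_k,w_k-w^\star\rangle\ge0$. Hence

$$\|v_k\|_P^2\le\|v_k\|_{Q_k}^2\le\langle v_k,w_0-w_k\rangle\le\langle v_k,w_0-w^\star\rangle\le\|v_k\|_P\|w_0-w^\star\|_{P^{-1}}.\qquad∎$$

**Last-iterate sublinear convergence.** Fix an s.p.d. reference matrix $N$, and use the weights

$$a_k=\frac1{\Delta(N,M_k)},\qquad A_k=\sum_{j<k}a_j,\qquad\theta_k=\frac{A_k}{A_{k+1}},\qquad Q_k=\frac{A_k}3H(N)^{-1}.\tag{R}$$

They satisfy (W), because $\theta_kQ_{k+1}=Q_k$ and $3(1-\theta_k)Q_{k+1}=a_kH(N)^{-1}\preceq H_k^{-1}$. For diagonal matrices, computing $a_k$ takes $O(n)$ operations.

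**Theorem 3.5.** *Let (A1)–(A3) hold, and run Algorithm 1 with the weights (R) and arbitrary s.p.d. proposals. Then for every $k\ge1$,*

$$r_N(w_k)\le\|v_k\|_{H(N)^{-1}}\le\frac{3\,d_N(w_0)}{\sum_{j<k}\Delta(N,M_j)^{-1}}.$$

*Proof.* The first inequality follows from Proposition 3.1. For the second, apply Corollary 3.4 with $P=Q_k$ and minimize over $w^\star$. ∎

The choice $N=I$ gives (4). Since $\theta_0=0$, the first step does not depend on $N$, so we may also take $N=M_0$. This gives (5).

The theorem applies in particular to metrics that move freely in a bounded range.

- **(A4)** There is $\kappa<\infty$ such that $\Delta(N,M_k)\le\kappa$ for all $k$.

**Corollary 3.6.** *In the setting of Theorem 3.5:*

*(a) If (A4) holds, then $A_k\ge k/\kappa$ and $r(w_k)=O(1/k)$.*

*(b) If the proposals satisfy (3), then $1/A_k$ and $r(w_k)$ are both $O((\log k)^{2\rho}/k)$. The first $k$ iterations contain $O(\log\log k)$ rejections.*

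*Proof.* Part (a) is immediate. For part (b), see Appendix A.4. ∎

**A matching lower bound.** The next result shows that the sum in (4) is the right quantity. It covers every deterministic method that takes its proximal steps in the given metrics, even one that knows them in advance.

**Theorem 3.7.** *Fix $K\ge1$, numbers $\chi_0,\dots,\chi_{K-1}\ge1$, $R>0$ and $c\in(0,\frac12)$. Let $n=2m$ with $m\ge2K+2$, and let $M_k=\operatorname{diag}(\chi_kI_m,\chi_k^{-1}I_m)$, so that $\chi(M_k)=\chi_k$. Let $f=0$, and let $h$ be the indicator function of $\mathbb R^m\times\{0\}$.*

*Consider a deterministic method that accesses $g$ only by evaluating $\operatorname{prox}_{M_k,g}$ at one point of its choice for each $k=0,\dots,K-1$, and then returns a pair $w$. There is an indicator function $g$ of an affine subspace for which (A1)–(A3) hold, $\operatorname{dist}(0,S)=R$, and*

$$r(w)\ge\frac{cR}{\sum_{k<K}\chi_k^{-1}}.$$

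*Proof.* See Appendix A.5. ∎

When $f=0$, Algorithm 1 never backtracks, so it is such a method. The best possible constant in (4) therefore lies in $[\frac12,3]$. In particular, a dimension-free guarantee in terms of $R$ and $(\chi_k)$ can tend to zero if and only if $\sum_k\chi_k^{-1}=\infty$.

**Convergence of the iterates.** The negative term in Lemma 3.3 also controls the iterates.

**Theorem 3.8.** *In the setting of Theorem 3.5, suppose that $\sum_{k\ge1}A_k^{-2}<\infty$, as holds in both cases of Corollary 3.6. Then $w_k$ converges to the saddle point nearest to $w_0$ in the $H(N)$-norm.*

*Proof.* See Appendix A.6. ∎

**Geometric convergence with an error bound.** For a linear rate we restart whenever the residual vector halves in norm. Lu and Yang (2024) use restarts of this kind for Halpern's iteration in a fixed metric.

Use the weights (R) with one fixed $N$, and let epoch $0$ consist of the first iteration. For $s\ge1$, let $(\bar w_s,\bar v_s)$ be the last pair $(w,v)$ of epoch $s-1$, and let $\nu_s=\|\bar v_s\|_{H(N)^{-1}}$. If $\nu_s=0$, stop. Otherwise epoch $s$ runs Algorithm 1 afresh from $\bar w_s$, until it first computes a vector $v$ with $\|v\|_{H(N)^{-1}}\le\nu_s/2$. Number the iterates consecutively across epochs.

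**Theorem 3.9.** *Let (A1)–(A4) hold. Either the restarted method stops at a saddle point, or its iterates converge to some $w_\infty\in S$ and $r(w_k)=o(1/k)$. In the second case, suppose also that*

$$d_N(w)\le\eta\|v\|_{H(N)^{-1}}\quad\text{whenever }v\in T(w)\text{ and }(w,v)\text{ is close enough to }(w_\infty,0).\tag{7}$$

*Then*

$$\|w_k-w_\infty\|+r(w_k)=O\big(2^{-k/(1+6\kappa\eta)}\big).$$

*Proof.* See Appendix A.7. ∎

The method does not need to know $\eta$ or $\kappa$. If $f$ and $h^*$ are strongly convex, as in the linear rate of Suh and Isaac, then $T$ is strongly monotone and (7) holds.

Condition (7) also holds when $f$, $g$ and $h$ are piecewise linear-quadratic. The graph of $T$ is then a finite union of polyhedra (Rockafellar and Wets, 1998, Proposition 12.30). For such an operator there is $\eta'$ with $\operatorname{dist}(w,S)\le\eta'\|v\|$ whenever $v\in T(w)$ and $\|v\|$ is small enough (Robinson, 1981). This covers the tomography and portfolio problems of Suh and Isaac, in which $h^*$ is not strongly convex.

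## 4 Barzilai–Borwein metric selection

Suh and Isaac build a diagonal proposal from a regularized secant fit, and must then clip it to the shrinking interval imposed by (3). For Algorithm 1 a fixed interval $[\underline m,\overline m]\subset(0,\infty)$ is enough. Line 4 already supplies a secant pair, namely $s_k=x_{k+1}-\hat x_k$ and $y_k$. With any $\omega_k>0$, their fit gives the diagonal entries

$$\widehat m_{k+1}^{\,i}=\operatorname{clip}_{[\underline m,\overline m]}\left(\frac{s_k^iy_k^i+\omega_km_k^i}{(s_k^i)^2+\omega_k}\right).$$

The following statement covers this rule and any other rule safeguarded to the same range.

**Corollary 4.1.** *Let (A1)–(A3) hold, and suppose that $\underline mI\preceq\widehat M_k\preceq\overline mI$ for all $k$. Then the number of rejections per iteration is bounded and (A4) holds. Hence Corollary 3.6(a) and Theorems 3.8 and 3.9 apply.*

*Proof.* By Proposition 3.1, $\tau^{\ell_k}\le B:=\max\{1,2\tau L/\underline m\}$. Thus $\underline mI\preceq M_k\preceq B\,\overline mI$. ∎

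### 4.1 Diagonal metrics without a reference matrix

The weights (R) measure progress in a norm fixed at the start. When the metrics learn the scaling of the problem, one wants a guarantee in the learned norm. For diagonal metrics, take

$$W_k=\max_{0\le j\le k}\,(j+1)H_j,\qquad\theta_k=\frac k{k+2},\qquad Q_{k+1}=\frac{(k+1)(k+2)}6W_k^{-1}.\tag{D}$$

The maximum is entrywise and is updated in $O(n)$ operations. A running maximum of diagonal scalings is also used by Reddi et al. (2018).

**Theorem 4.2.** *Let (A1)–(A3) hold, and run Algorithm 1 with the weights (D) and arbitrary diagonal s.p.d. proposals. Then for every $k\ge1$, and simultaneously for all diagonal s.p.d. $N$,*

$$r_N(w_k)\le\frac{6\,d_N(w_0)}{k+1}\,\max_{0\le j<k}\frac{j+1}k\,\Delta(N,M_j).$$

*If $\Delta(M_{j-1},M_j)\le1+1/j$ for $1\le j<k$, then*

$$r_{M_{k-1}}(w_k)\le\frac{6\,d_{M_{k-1}}(w_0)}{k+1}.$$

*Proof.* See Appendix A.8. ∎

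Up to a factor of two, the last bound is the one Theorem 3.5 would give if the final metric had been used from the start. Its hypothesis lets the metric move a factor $k$ away from $M_0$, whereas (3) permits only a polylogarithmic factor.

## 5 Examples

Two calculations show why the iteration had to be changed. Let $n=2$ and $f=0$. Let $h$ be the indicator function of the first axis, and $g$ that of the line spanned by $(\cos\phi,\sin\phi)$, where $0<\phi<\pi/2$. Then $S=\{0\}$.

With $M_k=m_kI$, VMTOS computes

$$x_{k+1}=\operatorname{prox}_{I,g}(z_k-u_k/m_k),\quad z_{k+1}=\operatorname{prox}_{I,h}(x_{k+1}+u_k/m_k),\quad u_{k+1}=u_k+m_k(x_{k+1}-z_{k+1}).$$

Start from $z_0=(1,0)$ and $u_0=0$. Then $z_k=(\zeta_k,0)$ and $u_k=(0,\upsilon_k)$, where

$$\begin{pmatrix}\zeta_{k+1}\\ \upsilon_{k+1}\end{pmatrix}=\cos\phi\begin{pmatrix}\cos\phi&-m_k^{-1}\sin\phi\\ m_k\sin\phi&\cos\phi\end{pmatrix}\begin{pmatrix}\zeta_k\\ \upsilon_k\end{pmatrix}.$$

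For $k\ge1$ the residual satisfies $r(x_k,u_k)^2=\zeta_k^2\tan^2\phi+\upsilon_k^2\sin^2\phi$.

**A constant metric.** Take $m_k=1$ and $\sin^2\phi=1/(K+1)$. For all $1\le k\le K$,

$$r(x_k,u_k)^2\ge\sin^2\phi\,\cos^{2k}\phi\ge\frac1{e(K+1)}.$$

This standard rotation example shows that the exponent in (2) is sharp for VMTOS. From the same start, Algorithm 1 with (R) and $N=I$ has $r(w_K)\le3/K$.

**Alternating metrics.** Take $\phi=\pi/4$ and $m_k=1,8,1,8,\dots$. Two steps of VMTOS multiply $(\zeta,\upsilon)$ by

$$\frac14\begin{pmatrix}7/8&-9/8\\9&-7\end{pmatrix}.$$

This matrix has trace $-49/32$ and determinant $1/4$, so it has an eigenvalue below $-1$. Since $(1,0)$ is not an eigenvector, the iterates diverge geometrically. With the same metrics, (4) gives $r(w_k)\le16/(3k)$ for Algorithm 1.

## 6 Conclusion

Anchoring and shifting the VMTOS step turns a best-iterate rate of $\tilde O(k^{-1/2})$ into a last-iterate rate of $\tilde O(1/k)$, and removes the need to limit metric changes. The dependence of the bound on the sequence $\chi(M_k)$ is optimal up to a constant. The lower bound concerns prescribed metrics in high dimension and does not address the best dependence on $L$. We have not tested the method numerically.

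## References

- H. H. Bauschke and P. L. Combettes. *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*, 2nd ed. Springer, 2017.
- P. Borwein and T. Erdélyi. *Polynomials and Polynomial Inequalities*. Springer, 1995.
- R. I. Boţ and D.-K. Nguyen. Fast Krasnosel'skiĭ–Mann algorithm with a convergence rate of the fixed point iteration of $o(1/k)$. *SIAM J. Numer. Anal.*, 2023.
- M. N. Bùi and P. L. Combettes. Warped proximal iterations for monotone inclusions. *J. Math. Anal. Appl.*, 2020.
- Y. Cai, A. Oikonomou and W. Zheng. Accelerated algorithms for constrained nonconvex-nonconcave min-max optimization and comonotone inclusion. *ICML*, 2024.
- P. L. Combettes and B. C. Vũ. Variable metric forward-backward splitting with applications to monotone inclusions in duality. *Optimization*, 2014.
- D. Davis and W. Yin. A three-operator splitting scheme and its optimization applications. *Set-Valued Var. Anal.*, 2017.
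- J. Diakonikolas. Halpern iteration for near-optimal and parameter-free monotone inclusion and strong solutions to variational inequalities. *COLT*, 2020.
- J. Eckstein and B. F. Svaiter. A family of projective splitting methods for the sum of two maximal monotone operators. *Math. Program.*, 2008.
- P. Giselsson. Nonlinear forward-backward splitting with projection correction. *SIAM J. Optim.*, 2021.
- M. L. N. Gonçalves, M. M. Alves and J. G. Melo. Pointwise and ergodic convergence rates of a variable metric proximal alternating direction method of multipliers. *J. Optim. Theory Appl.*, 2018.
- B. Halpern. Fixed points of nonexpanding maps. *Bull. Amer. Math. Soc.*, 1967.
- R. Jiang and T. Yoon. Anchored extra-proximal methods: optimal higher-order methods for monotone inclusion problems. arXiv:2609.30212, 2026.
- D. Kim. Accelerated proximal point method for maximally monotone operators. *Math. Program.*, 2021.
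- S. Lee and D. Kim. Fast extra gradient methods for smooth structured nonconvex-nonconcave minimax problems. *NeurIPS*, 2021.
- J. Li, D. Sun, H. Wang, L. Zhang and W. Zhao. Accelerated reflected splitting with degenerate preconditioning for monotone inclusions. arXiv:2611.36293, 2026.
- F. Lieder. On the convergence rate of the Halpern-iteration. *Optim. Lett.*, 2021.
- H. Lu and J. Yang. Restarted Halpern PDHG for linear programming. arXiv preprint, 2024.
- M. P. Machado. On the complexity of the projective splitting and Spingarn's methods for the sum of two maximal monotone operators. *J. Optim. Theory Appl.*, 2018.
- A. S. Nemirovsky. Information-based complexity of linear operator equations. *J. Complexity*, 1992.
- F. Pedregosa and G. Gidel. Adaptive three operator splitting. *ICML*, 2018.
- S. J. Reddi, S. Kale and S. Kumar. On the convergence of Adam and beyond. *ICLR*, 2018.
- S. M. Robinson. Some continuity properties of polyhedral multifunctions. *Math. Program. Stud.* 14, 1981.
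- R. T. Rockafellar and R. J.-B. Wets. *Variational Analysis*. Springer, 1998.
- H. Suh and T. Isaac. Variable metric three operator splitting. arXiv preprint, October 2026.
- Q. Tran-Dinh. From Halpern's fixed-point iterations to Nesterov's accelerated interpretations for root-finding problems. arXiv:2203.04869, 2022.
- P. Tseng. A modified forward-backward splitting method for maximal monotone mappings. *SIAM J. Control Optim.*, 2000.

## A Proofs

### A.1 Proof of Proposition 3.1

The test on line 5 is a metric form of the test of Tseng (2000). For a trial metric $M$ with smallest eigenvalue $\lambda$, (A2) gives

$$\|y_k\|_{M^{-1}}\le\lambda^{-1/2}L\|x_{k+1}-\hat x_k\|\le(L/\lambda)\|x_{k+1}-\hat x_k\|_M.$$

So every trial with $\lambda\ge2L$ is accepted, wherever $\hat x_k$ lies, and the loop terminates. If $\ell_k\ge1$, the last rejected trial satisfies $\tau^{\ell_k-1}\lambda_{\min}(\widehat M_k)<2L$. This proves the bound.

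By line 7, line 8 can be written as

$$v_{k+1}=\Big(p_k+y_k-M_k(x_{k+1}-\hat x_k)+(u_{k+1}-\hat u_k),\ \ q_k-M_k^{-1}(u_{k+1}-\hat u_k)\Big).\tag{8}$$

Applying (6) to line 4 gives

$$M_k(\hat x_k-x_{k+1})-\hat u_k-\nabla f(\hat x_k)+p_k\in\partial g(x_{k+1}).$$

Adding $\nabla f(x_{k+1})+u_{k+1}$ to this vector yields the first component of (8). Applying (6) to line 6 gives $u_{k+1}\in\partial h(z_{k+1})$, so $z_{k+1}-x_{k+1}\in\partial h^*(u_{k+1})-x_{k+1}$. Thus $v_{k+1}\in T(w_{k+1})$. ∎

### A.2 Proof of Lemma 3.2 (prediction errors)

Set

$$X=M_k^{1/2}(x_{k+1}-\hat x_k),\qquad U=M_k^{-1/2}(u_{k+1}-\hat u_k),\qquad Y=M_k^{-1/2}y_k.$$

Then $H_k^{1/2}e_k=(X,U)$, and (8) gives $H_k^{-1/2}\delta_k=(Y-X+U,\,-U)$. The accepted trial satisfies $\|Y\|\le\frac12\|X\|$. Expanding,

$$\begin{aligned}
-3\langle\delta_k,e_k\rangle-\|\delta_k\|_{H_k^{-1}}^2
&=2\|X\|^2+\|U\|^2-\|Y\|^2-\langle Y,X\rangle-\langle U,X+2Y\rangle\\
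&\ge\tfrac54\|X\|^2+\|U\|^2-2\|X\|\|U\|.
\end{aligned}$$

Since $2\|X\|\|U\|\le\frac98\|X\|^2+\frac89\|U\|^2$, the last expression is at least $\frac19(\|X\|^2+\|U\|^2)=\frac19\|e_k\|_{H_k}^2$. Divide by $-3$. ∎

### A.3 Proof of Lemma 3.3 (recursive inequality)

Write $\theta=\theta_k$, $Q=Q_{k+1}$ and $\tilde w_j=w_j-w_0$. Expanding both sides verifies the identity

$$(1-\theta)\big(\langle v_{k+1},\tilde w_{k+1}\rangle-\theta\langle v_k,\tilde w_k\rangle\big)=\langle\delta_k,\tilde w_{k+1}-\theta\tilde w_k\rangle-\theta\langle v_{k+1}-v_k,w_{k+1}-w_k\rangle.$$

For $k\ge1$ the last inner product is nonnegative, because $T$ is monotone. For $k=0$ its coefficient vanishes, because (W) and $Q_0=0$ force $\theta_0=0$.

Line 3 gives $\tilde w_{k+1}-\theta\tilde w_k=e_k-2\theta(1-\theta)Qv_k$. Therefore

$$\langle v_{k+1},\tilde w_{k+1}\rangle\le\theta\langle v_k,\tilde w_k\rangle+\frac{\langle\delta_k,e_k\rangle}{1-\theta}-2\theta\langle\delta_k,Qv_k\rangle.$$

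Next, $v_{k+1}=\theta v_k+\delta_k$ and the two inequalities in (W) give

$$\begin{aligned}
\|v_{k+1}\|_Q^2&=\theta^2\|v_k\|_Q^2+2\theta\langle\delta_k,Qv_k\rangle+\|\delta_k\|_Q^2\\
&\le\theta\langle Q_kv_k,v_k\rangle+2\theta\langle\delta_k,Qv_k\rangle+\frac{\|\delta_k\|_{H_k^{-1}}^2}{3(1-\theta)}.
\end{aligned}$$

When the two estimates are added, the cross terms cancel:

$$E_{k+1}\le\theta E_k+\frac1{1-\theta}\Big(\langle\delta_k,e_k\rangle+\tfrac13\|\delta_k\|_{H_k^{-1}}^2\Big).$$

Now apply Lemma 3.2. ∎

### A.4 Proof of Corollary 3.6(b)

We count rejections as in Theorem 3.5 of Suh and Isaac. For $k\ge1$, let $B_k=\tau^{\ell_1+\dots+\ell_k}$ and

$$\Gamma_k=\prod_{j=1}^k\Big(1+\frac\rho{j(1+\log j)}\Big)\le e^\rho(1+\log k)^\rho.$$

The inequality follows from $1+t\le e^t$ and comparison with an integral. By (3) and induction,

$$B_k\Gamma_k^{-1}M_0\preceq M_k\preceq B_k\Gamma_kM_0.$$

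If $B_k>1$, let $j\le k$ be the last iteration with a rejection. Then $B_k=B_j$, and $\lambda_{\min}(M_j)\le2\tau L$ by Proposition 3.1. The left inequality at index $j$ gives $B_k\le2\tau L\,\Gamma_k/\lambda_{\min}(M_0)$.

Hence $B_k=O(\Gamma_k)$, which bounds the number of rejections. Also

$$\Delta(N,M_k)\le\Delta(N,M_0)B_k\Gamma_k=O((\log k)^{2\rho}).$$

The bound on $1/A_k$ follows, and Theorem 3.5 gives the bound on $r(w_k)$. ∎

### A.5 Proof of Theorem 3.7 (lower bound)

We adapt the resisting-oracle argument of Nemirovsky (1992). Chebyshev polynomials are replaced by their rational analogues with prescribed poles (see Borwein and Erdélyi, 1995). Let

$$\Lambda=\sum_{k<K}\chi_k^{-1},\qquad\Pi_k(t)=\prod_{j<k}(\chi_j^2+t).$$

*Step 1: an extremal inequality.* Let $\mathcal R$ be the space of functions $\varphi(s)=sP(s^2)/\Pi_K(s^2)$, where $P$ is a real polynomial of degree less than $K$.

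The function $\psi(s)=2\sum_{j<K}\arctan(s/\chi_j)$ increases from $0$ to $K\pi$ on $[0,\infty)$. Define $0<s_1<\dots<s_K$ by $\psi(s_i)=(i-\frac12)\pi$. Lagrange interpolation of $P$ at the points $s_i^2$ gives, for all $\varphi\in\mathcal R$,

$$\varphi'(0)=\sum_{i=1}^K\lambda_i\varphi(s_i),\qquad\lambda_i=\frac{\Pi_K(s_i^2)}{s_i\Pi_K(0)}\prod_{j\ne i}\frac{s_j^2}{s_j^2-s_i^2}.$$

The sign of $\lambda_i$ is $(-1)^{i-1}$. The function

$$\sin\psi(s)=\frac{\operatorname{Im}\prod_{j<K}(\chi_j+\mathrm is)^2}{\Pi_K(s^2)}$$

belongs to $\mathcal R$ and equals $(-1)^{i-1}$ at $s_i$. Therefore $\sum_i|\lambda_i|=\psi'(0)=2\Lambda$.

Choose any $s_{K+1}>s_K$ and let $\Sigma=\operatorname{diag}(s_1,\dots,s_{K+1})$. Define $\omega\in\mathbb R^{K+1}$, with positive entries, by

$$\omega_i^2=2c^2R^2|\lambda_i|/\Lambda\quad(i\le K),\qquad\omega_{K+1}^2=(1-4c^2)R^2.$$

Then $\|\omega\|=R$. By Cauchy–Schwarz, $\varphi'(0)^2\le2\Lambda\sum_{i\le K}|\lambda_i|\varphi(s_i)^2$, and so

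$$\|\varphi(\Sigma)\omega\|\ge\frac{cR}\Lambda\,|\varphi'(0)|\qquad\text{for all }\varphi\in\mathcal R.\tag{9}$$

*Step 2: the instances.* For $U,V\in\mathbb R^{m\times(K+1)}$ with orthonormal columns, let $g$ be the indicator function of

$$\{(x',x'')\in\mathbb R^m\times\mathbb R^m:\ x''=V\Sigma(U^\top x'-\omega)\}.$$

Every saddle point has $x\in\operatorname{dom}g\cap\operatorname{dom}h$, which forces $U^\top x'=\omega$. The pair $x=(U\omega,0)$, $u=0$ is a saddle point. Hence $\operatorname{dist}(0,S)=R$.

Solving the least-squares problem that defines the proximal operator gives

$$\begin{aligned}
\operatorname{prox}_{M_k,g}(y',y'')&=\big(y'+U(\xi-U^\top y'),\ V\Sigma(\xi-\omega)\big),\\
\xi&=(\chi_k^2I+\Sigma^2)^{-1}(\chi_k^2U^\top y'+\Sigma V^\top y''+\Sigma^2\omega).
\end{aligned}\tag{10}$$

For $0\le k\le K$, define

$$\mathcal Y_k=\{\Sigma P(\Sigma^2)\Pi_k(\Sigma^2)^{-1}\omega:\ \deg P<k\},\qquad\mathcal X_k=\Sigma\mathcal Y_k.$$

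We call $P$ the numerator of the corresponding element of $\mathcal Y_k$ or $\mathcal X_k$. Both families are nested. The spaces have dimension $k$, because the $s_i$ are distinct and positive and no $\omega_i$ vanishes.

Suppose that $U^\top y'\in\mathcal X_k$ and $V^\top y''\in\mathcal Y_k$, with numerators $P_1$ and $P_2$. Then $\xi\in\mathcal X_{k+1}$ and $\Sigma(\xi-\omega)\in\mathcal Y_{k+1}$, with respective numerators

$$\chi_k^2P_1(t)+P_2(t)+\Pi_k(t)\qquad\text{and}\qquad t\big(\chi_k^2P_1(t)+P_2(t)\big)-\chi_k^2\Pi_k(t).$$

*Step 3: the resisting oracle.* Choose orthonormal bases $(\alpha_i)$ and $(\beta_i)$ of $\mathbb R^{K+1}$ whose first $k$ vectors span $\mathcal X_k$ and $\mathcal Y_k$, respectively. Regard the primal part of the output as query number $K$.

After query $k\in\{0,\dots,K\}$, choose $U\alpha_{k+1}$ to be a unit vector orthogonal to $U\alpha_1,\dots,U\alpha_k$ and to the first blocks of queries $0,\dots,k$. Choose $V\beta_{k+1}$ in the same way, using the second blocks. Each choice has at most $2K+1<m$ constraints, so it is possible.

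However the later vectors are chosen under this rule, query $k$ satisfies $U^\top y'\in\mathcal X_k$ and $V^\top y''\in\mathcal Y_k$. By Step 2, for $k<K$ its answer (10) depends only on vectors already chosen. All answers are therefore consistent with the final $U$ and $V$.

*Step 4: the output.* Let $(x',x'')$ be the primal part of $w$. By Step 3, $U^\top x'\in\mathcal X_K$ and $V^\top x''\in\mathcal Y_K$; let $P_1$ and $P_2$ be their numerators. If $(x',x'')\notin\operatorname{dom}g$, then $r(w)=+\infty$.

Otherwise $V^\top x''=\Sigma(U^\top x'-\omega)$, so $P_2(t)=tP_1(t)-\Pi_K(t)$ at the $K+1$ points $s_i^2$. Both sides have degree at most $K$, so they are equal as polynomials, and $P_2(0)=-\Pi_K(0)$. Thus $V^\top x''=\varphi(\Sigma)\omega$ for some $\varphi\in\mathcal R$ with $\varphi'(0)=-1$. Since $\partial h^*(u)\subseteq\mathbb R^m\times\{0\}$ for every $u$, (9) gives

$$r(w)\ge\|x''\|\ge\|V^\top x''\|\ge cR/\Lambda.\qquad∎$$

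### A.6 Proof of Theorem 3.8 (convergence of the iterates)

Here and in Appendix A.7, let $G=H(N)$, $|w|=\|w\|_G$ and $|v|_*=\|v\|_{G^{-1}}$, and write $\langle\cdot,\cdot\rangle_G$ for the $G$-inner product. Put $\xi_k=Q_kv_k$ and $b_k=A_{k+1}|e_k|$. Note that $|\xi_k|=A_k|v_k|_*/3$.

We begin with three estimates that hold for any metrics. Multiply Lemma 3.3 by $A_{k+1}/3$, use $H_k\succeq a_kG$, and sum. This gives

$$|\xi_k|^2+\frac1{81}\sum_{j<k}b_j^2\le\frac{A_k}3\langle v_k,w_0-w_k\rangle.\tag{11}$$

Since $\theta_kQ_{k+1}=Q_k$, line 3 reads $A_{k+1}w_{k+1}=A_kw_k+a_k(w_0-2\xi_k)+A_{k+1}e_k$. Hence

$$A_kw_k=\sum_{j<k}\big(a_j(w_0-2\xi_j)+A_{j+1}e_j\big).\tag{12}$$

For $w^\star\in S$, monotonicity bounds the right side of (11) by $\langle\xi_k,w_0-w^\star\rangle_G$. It follows that $|w_0-w^\star-2\xi_k|\le|w_0-w^\star|$. Together with (12), this gives

$$|w_k-w^\star|\le|w_0-w^\star|+\frac1{A_k}\sum_{j<k}b_j.\tag{13}$$

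Now let $w^\star$ be the $G$-projection of $w_0$ onto $S$, and let $R=|w_0-w^\star|$. By (11),

$$\frac1{81}\sum_{j<k}b_j^2\le R|\xi_k|-|\xi_k|^2\le R^2/4.$$

Cauchy–Schwarz and $\sum A_k^{-2}<\infty$ then give $\sum_j|e_j|<\infty$. By (13), the sequence $(w_k)$ is bounded.

Since $A_k\to\infty$, Theorem 3.5 gives $v_k\to0$, so every cluster point of $(w_k)$ lies in $S$. The characterization of the projection then yields

$$\limsup_k\,\langle w_0-w^\star,w_k-w^\star\rangle_G\le0.$$

Expand the squared norm of $\hat w_k-w^\star=\theta_k(w_k-w^\star)+(1-\theta_k)(w_0-w^\star-2\xi_k)$, and use $\langle\xi_k,w_k-w^\star\rangle_G\ge0$. Since $w_{k+1}=\hat w_k+e_k$ and these sequences are bounded, there is a constant $C$ such that

$$|w_{k+1}-w^\star|^2\le\theta_k|w_k-w^\star|^2+(1-\theta_k)\gamma_k+C|e_k|,$$

where $\gamma_k=2\theta_k\langle w_0-w^\star,w_k-w^\star\rangle_G+(1-\theta_k)R^2$. Because $1-\theta_k\le1/A_{k+1}\to0$, we have $\limsup_k\gamma_k\le0$. Multiplying by $A_{k+1}$ and summing gives

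$$|w_k-w^\star|^2\le\frac1{A_k}\sum_{j<k}a_j\gamma_j+\frac C{A_k}\sum_{j<k}A_{j+1}|e_j|.$$

The first term is a weighted average with diverging total weight, so its upper limit is at most zero. The second tends to zero by Kronecker's lemma. ∎

### A.7 Proof of Theorem 3.9 (restarts)

We first bound what can happen within one epoch.

**Lemma A.1.** *Let (A1)–(A4) hold, and run Algorithm 1 with the weights (R) and no restarts. Suppose that $\bar v\in T(w_0)$, and let $\nu=|\bar v|_*$. Then for all $k\ge1$ and $w^\star\in S$,*

$$|v_k|_*\le11\kappa\nu,\qquad|w_k-w^\star|\le|w_0-w^\star|+33\kappa\nu\sqrt k.$$

*Proof.* Let $Z=\sum_{j<k}(2a_j|\xi_j|+b_j)$ and $Y=\sqrt{\nu Z/3}$. For $1\le i\le k$, monotonicity and (12) give

$$\frac{A_i}3\langle v_i,w_0-w_i\rangle\le\frac{A_i}3\langle\bar v,w_0-w_i\rangle\le\frac\nu3A_i|w_i-w_0|\le Y^2.$$

By (11), $|\xi_i|\le Y$ for all $i\le k$, and $\sum_{j<k}b_j\le9\sqrt k\,Y$. Substituting these bounds into $Z$ gives $Y^2\le\frac\nu3(2A_k+9\sqrt k)\,Y$. Since $\sqrt k\le k\le\kappa A_k$ and $\kappa\ge1$, we obtain $Y\le\frac{11}3\kappa\nu A_k$. The claims now follow from $|v_k|_*=3|\xi_k|/A_k$ and from (13). ∎

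*Proof of the theorem.* Suppose the method does not stop. Let $K_s$ be the length of epoch $s$, and let $D_s=d_N(\bar w_s)$. Theorem 3.5 and the restart rule give

$$K_s\le1+6\kappa D_s/\nu_s,\qquad\nu_s\le2^{i-s}\nu_i\quad(1\le i\le s).\tag{14}$$

*Convergence.* Put $\varepsilon_s=33\kappa\nu_s\sqrt{K_s}$. By (14), there is a constant $C$ with

$$\varepsilon_s\le33\kappa\big(\nu_s+\sqrt{6\kappa D_s\nu_s}\big)\le C2^{-s/2}(1+D_s).$$

Lemma A.1 gives $D_{s+1}\le D_s+\varepsilon_s$, so $1+D_{s+1}\le(1+C2^{-s/2})(1+D_s)$. Hence $(D_s)$ is bounded and $\sum_s\varepsilon_s<\infty$.

By Lemma A.1 again, every iterate $w$ of epoch $s$ or later satisfies

$$|w-w^\star|\le|\bar w_s-w^\star|+\sum_{i\ge s}\varepsilon_i\qquad\text{for all }w^\star\in S.\tag{15}$$

So $(\bar w_s)$ is bounded and has a cluster point $w_\infty$, which lies in $S$ because $\bar v_s\to0$. Taking $w^\star=w_\infty$ in (15) shows that the whole sequence converges to $w_\infty$. In particular $D_s\to0$.

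*The rate $o(1/k)$.* If iterate $k$ belongs to epoch $s\ge1$, then Lemma A.1 and (14) give

$$k|v_k|_*\le11\kappa\nu_s\Big(1+\sum_{i=1}^sK_i\Big)\le11\kappa\Big((s+1)\nu_s+6\kappa\sum_{i=1}^s2^{i-s}D_i\Big).$$

The right side tends to zero as $s\to\infty$.

*The linear rate.* Under (7), $D_s\le\eta\nu_s$ for all large $s$. For these $s$ we have $K_s\le1+6\kappa\eta$, and $\nu_s$, $D_s$ and $\varepsilon_s$ are all $O(2^{-s})$.

Apply (15) with $w^\star$ the saddle point nearest to $\bar w_s$. All iterates of epoch $s$ or later, and hence their limit, lie within $O(2^{-s})$ of that point. So $|w_k-w_\infty|+|v_k|_*=O(2^{-s})$ for $k$ in epoch $s$. The claim follows because $k\le s(1+6\kappa\eta)+O(1)$. ∎

### A.8 Proof of Theorem 4.2 (diagonal weights)

We first check (W). Its first inequality is trivial for $k=0$. For $k\ge1$ we have $W_k\succeq W_{k-1}$, so

$$\theta_kQ_{k+1}=\frac{k(k+1)}6W_k^{-1}\preceq Q_k.$$

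For every $k$, $3(1-\theta_k)Q_{k+1}=(k+1)W_k^{-1}\preceq H_k^{-1}$.

Fix a diagonal s.p.d. $N$ and let $\mu=\max_{j<k}(j+1)\Delta(N,M_j)$. All the matrices involved are diagonal, so $W_{k-1}\preceq\mu H(N)$. Hence

$$Q_k\succeq P:=\frac{k(k+1)}{6\mu}H(N)^{-1}.$$

Corollary 3.4 with this $P$ gives the first bound.

Under the additional hypothesis,

$$\Delta(M_j,M_{k-1})\le\prod_{i=j+1}^{k-1}\frac{i+1}i=\frac k{j+1}.$$

Thus $\mu=k$ for $N=M_{k-1}$, which gives the second bound. ∎
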